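# The Price of an Unknown Graph in Graph-Triggered Bandits: Rising and Rotting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph-Triggered Bandits (GTBs), pulling an arm advances the reward curves of all its neighbors in a graph. We ask how much regret is caused by not knowing this graph. To isolate this cost, we first reveal the curves and hide only the graph. For rising bandits with $k$ arms, horizon $T$, noise level $\sigma$, and any class of at most $e^K$ candidate graphs ($k\le K\le k^2$), we obtain regret
$$\widetilde{\mathcal O}\big(K+(\sigma^2k^2KT^4)^{1/5}\big).$$
Capped at $T$, this rate is optimal up to logarithms in all four parameters. With unit noise, the price is $k^{3/5}T^{4/5}$ for block-diagonal graphs and $(kT)^{4/5}$ for general graphs. The general lower bound views the interaction as a communication protocol for set disjointness. When the curves are also unknown, we show how to run any policy that needs the graph without it, at an additive cost that we characterize in terms of the maximum degree. For rotting bandits, the price is linear even without noise, and it becomes sublinear for convex curves.

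## 1 Introduction

In a Multi-Armed Bandit, a learner repeatedly selects an arm and observes its reward. Two classical extensions let the expected rewards evolve: a *rested* arm evolves when it is pulled, and a *restless* arm evolves at every round. Genalti et al. (2026) connect the two through Graph-Triggered Bandits (GTBs), in which a pull advances the selected arm and its neighbors in a graph.

A GTB thus has two components, the reward curves and the graph. Genalti et al. allow the graph to be known or unknown. Their deterministic algorithms take it as input, while their stochastic ones do not use it. In all their learning results, however, the curves are unknown, so the bounds do not separate the two sources of uncertainty. This leads to a question with no counterpart in rested or restless bandits:

> *How much regret does it cost not to know the triggering graph?*

For example, an advertiser may know from separate campaigns how each product responds to exposure, without knowing which products promote one another. Finding out is delicate. An edge is visible only through the slope of a curve, no experiment can be undone, and measuring one arm moves the others.

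**Contributions.** We determine this price for rising bandits, up to logarithmic factors.

- In Section 2, we define the price of an unknown graph.
- In Section 3, we study *Rising GTBs*. We bound the price for every class of graphs in terms of its cardinality (Theorem 1). For unknown curves, we remove the need for the graph from any policy (Theorem 2). We then prove matching lower bounds for block-diagonal and general matrices (Theorems 3 and 4).
- In Section 4, we study *Rotting GTBs*, where the price is linear in general and sublinear under convexity (Theorem 6).

Appendix A discusses related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 Graph-Triggered Bandits with an Unknown Graph

### 2.1 Setting

Throughout, $3\le k\le T$, $T\ge32$, and $\lambda:=\lceil\log_2T\rceil$. The symbols $\mathcal O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\lambda$.

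A *connectivity matrix* (CM) is a symmetric $\mathbf G\in\{0,1\}^{k\times k}$ with unit diagonal. We write $\mathbf G_i$ for its $i$-th row, $\mathcal N(i):=\{j:\mathbf G_{ij}=1\}$, and $\deg(i):=|\mathcal N(i)|$. A CM is *block-diagonal* if its graph is a disjoint union of cliques.

Let $\mathbf N_t$ be the vector of pull counts after round $t$. The *level* of arm $i$ is its number of triggers, $\widetilde N_{i,t}:=\langle\mathbf G_i,\mathbf N_t\rangle$. At round $t$, the learner pulls $I_t$ and observes an independent sample from $\nu_{I_t,\ell}$, where $\ell=\widetilde N_{I_t,t}$. Each $\nu_{i,\ell}$ is $\sigma^2$-subgaussian with mean $\mu_i(\ell)\in[0,1]$. We call $\mu_i$ the *curve* of arm $i$ and set $\mu_i(\ell):=\mu_i(T)$ for $\ell>T$.

### 2.2 Learning Problem

The value of a sequence of actions is $J:=\sum_{t\le T}\mu_{I_t}(\widetilde N_{I_t,t})$, and $J^*$ is its maximum. The policy regret is $R_{\boldsymbol\nu,\mathbf G,T}(\pi):=J^*-\mathbb E_\pi[J]$. The learner knows $k$, $T$, $\sigma$, and a class $\mathcal G$ containing $\mathbf G$.

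**Definition 1 (Price of an Unknown Graph).**
$$\mathcal P(\mathcal G):=\sup_{\boldsymbol\mu}\ \inf_\pi\ \sup_{\mathbf G\in\mathcal G,\ \boldsymbol\nu\text{ with means }\boldsymbol\mu}R_{\boldsymbol\nu,\mathbf G,T}(\pi),$$
where $\boldsymbol\mu$ ranges over the curves satisfying the assumption in force.

The policy may depend on $\boldsymbol\mu$. Hence the price is zero when $|\mathcal G|=1$, and all of it is attributable to the graph.

## 3 Rising Graph-Triggered Bandits

**Assumption 1 (Rising Curves).** Every $\mu_i$ is non-decreasing and concave.

For $K\in[k,k^2]$, our results are expressed through
$$\Psi(K):=\min\Big\{T,\ K+(\sigma^2k^2KT^4)^{1/5}\Big\}.$$
Both algorithms use the parameters
$$m:=\max\Big\{1,\Big\lceil\Big(\frac{\sigma kT^2}{K^2}\Big)^{2/5}\Big\rceil\Big\},\qquad q:=\Big\lceil\frac Kk\Big\rceil,\qquad h:=8qm,\qquad \eta:=\sigma\sqrt{\frac{6\lambda}m}+\frac1{T^2}.$$
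To *push* an arm is to pull it $h$ times. To *read* it is to pull it $m$ times and average the rewards. A reading of arm $i$ started at level $L$ has mean
$$M_i(L):=\frac1m\sum_{u=1}^m\mu_i(L+u).$$

Concavity gives a useful alternative. If a curve is still steep, readings reveal whether a neighbor was pushed. If it is not, the arm is already close to its final reward, and its row of $\mathbf G$ no longer matters.

### 3.1 Algorithm for Rising GTBs with Known Curves

Suppose a reading of arm $i$ starts at pull counts $\mathbf N$ and returns $y$. A candidate $\mathbf H\in\mathcal G$ *agrees* with it if $|M_i(\langle\mathbf H_i,\mathbf N\rangle)-y|\le\eta$. Let $B:=2^{12}k\lambda$ and $\varepsilon:=6\eta T/h$.

> **Algorithm 1: `Scan-and-Check`.** Set $A=[k]$. Run the following stage until $A=\emptyset$, at most $\lambda$ times.
>
> 1. *Scan.* Repeat $B$ times: draw a uniform arm from $[k]$ and push it if a fair coin shows heads; then read $q$ independent uniform arms from $A$.
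> 2. *Guess.* Choose $\widehat{\mathbf G}\in\mathcal G$ agreeing with all readings of this scan (arbitrarily if none exists).
> 3. *Check.* Repeat $3\lambda$ times: push each arm of $[k]$ independently with probability $1/2$; then read every arm of $A$.
> 4. *Update.* Declare $i\in A$ *saturated* if its last reading is at least $\mu_i(T)-\varepsilon$. For every other $i\in A$, *record* the row $\widehat{\mathbf G}_i$ if $\widehat{\mathbf G}$ agrees with all check readings of $i$. Remove the saturated and recorded arms from $A$.
>
> Let $\tau$ be the number of rounds used. Form $\overline{\mathbf G}$ from the recorded rows, filling the other rows with ones. Find a sequence maximizing $\sum_{t\le T}\mu_{I_t}(\langle\overline{\mathbf G}_{I_t},\mathbf N_t\rangle)$ from zero counts, and play its first $T-\tau$ actions.

**Theorem 1 (`Scan-and-Check` Regret in Rising GTBs).** *If $|\mathcal G|\le e^K$ with $K\in[k,k^2]$, then Algorithm 1 has regret $\mathcal O(\lambda^2\Psi(K))$ for every $\mathbf G\in\mathcal G$.*

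The key fact is that one short scan makes *every* wrong row mispredict its level for a constant fraction of the time. Randomly placed readings then rule out all candidates with many wrong rows. The class $\mathcal G$ needs no structure, and its graphs may be dense.

**Remark 1 (Computational Complexity).** The guarantee is statistical. Algorithm 1 searches over $\mathcal G$ and solves a planning problem that is NP-hard in general (Genalti et al., 2026).

### 3.2 Algorithm for Rising GTBs with Unknown Curves

We now hide the curves as well. Suppose all graphs in $\mathcal G$ have degrees at most $d$, and set $K=kd$. The choice $d=k$ covers general matrices.

Draw $3\lambda$ independent uniform colorings of the arms with $2d$ colors, and call their color classes *tests*. We use two routines.

- A *calibration* handles each arm in turn. It reads the arm, pulls it $h-m$ times, reads it again, and outputs the increase between the two readings.
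- A *sweep* first reads all arms in order. Then, for each test $S$, it pushes every arm of $S$ and reads all arms in order again. The *response* of arm $i$ to $S$ is the increase between its readings just before and just after these pushes.

> **Algorithm 2: `Calibrate-and-Sweep`.** Run calibrations $0,1,\dots,2\lambda$, with sweep $j$ between calibrations $j-1$ and $j$. For each arm $i$, with calibration outputs $\widehat g_0,\dots,\widehat g_{2\lambda}$:
>
> 1. If $\widehat g_{2\lambda}\le16\eta$, declare $i$ *saturated*.
> 2. Otherwise, choose $j\ge1$ with $\widehat g_j\ge\widehat g_{j-1}/2$. *Record* the row whose zeros are the arms lying in some test to which $i$ responded by less than $\widehat g_j/2$ in sweep $j$.

This procedure is non-adaptive and runs in polynomial time.

**Definition 2 (Closed Family).** A family $\mathcal F$ of pairs $(\boldsymbol\mu,T)$ with rising curves is *closed* if $(\boldsymbol\mu,T)\in\mathcal F$ and $\tau<T$ imply $(\boldsymbol\mu',T-\tau)\in\mathcal F$ whenever each $\mu_i'$ is either a constant in $[0,1]$ or a shift $\mu_i(L_i+\cdot)$ with $0\le L_i\le\tau$.

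Examples are the curves that are affine on $[T]$, and the curves whose increments satisfy given upper bounds.

**Theorem 2 (Removing the Knowledge of the Graph).** *Let $\mathcal F$ be closed, and let the graphs of $\mathcal G$ have degrees at most $d$. Suppose that, for every $\mathbf G\in\mathcal G$ and $T'\le T$, a policy $\pi_{\mathbf G,T'}$ has regret at most $\rho(\mathbf G)$ on all instances with graph $\mathbf G$ and $(\boldsymbol\mu,T')\in\mathcal F$. Then a single policy, given neither the graph nor the curves, has regret at most*
$$\rho(\mathbf G)+\mathcal O\big(\lambda^2\Psi(kd)\big)$$
*for all $\mathbf G\in\mathcal G$ and $(\boldsymbol\mu,T)\in\mathcal F$.*

In the deterministic setting, where the algorithms of Genalti et al. take $\mathbf G$ as input, that input is therefore worth at most an additive $\mathcal O(k^2\log^2T)$.

### 3.3 Lower Bounds for Rising GTBs

Both lower bounds use known affine curves and Gaussian noise.

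**Theorem 3 (Lower Bound with Block-Diagonal CMs).** *If $\mathcal G$ contains $\mathbf I_k$ and all CMs with a single edge between distinct arms, then $\mathcal P(\mathcal G)=\Omega(\Psi(k))$.*

**Theorem 4 (Lower Bound with General Matrices).** *Let $k\ge5$ and $4\le d\le k$. There is a class $\mathcal G$ of at most $e^{kd}$ CMs, all with degrees at most $d$, such that $\mathcal P(\mathcal G)=\Omega(\Psi(kd)/\lambda)$.*

*Proof sketch.* One isolated arm is steep, so the learner must decide early whether to stay with it. The other arms are nearly flat, and they are the better choice exactly when they contain a certain $4$-clique. We encode a set disjointness instance of size $\Omega(kd)$ in the existence of this clique, so that each row of $\mathbf G$ depends on only one of the two sets. A good policy then acts as a two-party protocol and must gather $\Omega(kd)$ bits of information. Since levels only increase, they have short approximate descriptions, which limits the information gathered per pull. ∎

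**Dependence on Graph Topology.** For every $K\in[k,k^2]$, one of the two theorems gives a class on which Theorem 1 is tight up to logarithms. There are $k^{\mathcal O(k)}$ graphs in each class of the first row below, and at most $k^{kd}$ in the second. We obtain the following prices, capped at $T$.

| Class $\mathcal G$ | $\mathcal P(\mathcal G)$, up to logarithms |
|---|---|
| Block-diagonal graphs, forests, or planar graphs | $k+\sigma^{2/5}k^{3/5}T^{4/5}$ |
| Degrees at most $d$, for $2\le d\le k$ | $kd+\sigma^{2/5}d^{1/5}k^{3/5}T^{4/5}$ |
| All graphs | $k^2+\sigma^{2/5}(kT)^{4/5}$ |

An entire unknown partition thus costs essentially the same as one unknown edge. With unit noise and ignoring logarithms, the price becomes sublinear at $T\approx k^3$ for block-diagonal matrices, but only at $T\approx k^4$ for general ones.

**Comparison with Known Results from Literature.** For unknown affine curves, unit noise, and the known graph $\mathbf I_k$, Amichay and Mansour (2025) prove that the minimax regret is $\widetilde\Theta(k^{3/5}T^{4/5})$. Their upper rate extends to every known graph, while hiding the graph changes it polynomially.

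**Corollary 5 (Unknown Affine Curves).** *For unknown affine rising curves, regret $\widetilde{\mathcal O}(\Psi(k))$ is achievable on every known graph. If the graph is only known to have degrees at most $d$, with $2\le d\le k$, the minimax regret is $\widetilde\Theta(\Psi(kd))$.*

In particular, the additive term in Theorem 2 is optimal up to logarithms whenever $\Psi(kd)<T$ and $d$ exceeds a sufficiently large power of $\lambda$.

**Remark 2 (On the Role of Concavity).** Without concavity, the price is linear. Let $k=3$, $\sigma=0$, $T$ be even, $\mu_1(\ell)=\mathbb 1\{\ell>T/2\}$, and $\mu_2=\mu_3\equiv1/2$. Exactly one of arms $2,3$ is adjacent to arm $1$, and pulling it for $T/2$ rounds before switching to arm $1$ earns $3T/4$. Every first-half pull of a different arm lowers the attainable value by at least $1/2$. The first half does not distinguish the two graphs, so the regret on one of them is at least $T/8$.

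## 4 Rotting Graph-Triggered Bandits

**Assumption 2 (Rotting Curves).** Every $\mu_i$ is non-increasing.

Genalti et al. prove linear regret for a known graph and unknown rotting curves. The reverse uncertainty is equally harmful, unless a second-order condition holds.

**Theorem 6 (Price in Rotting GTBs).**

*(i) For $k=3$, $\sigma=0$, and even $T$, the class of the three labeled paths has price at least $T/6$.*

*(ii) If the curves are also convex and $|\mathcal G|\le e^K$ with $K\in[k,k^2]$, the price is $\mathcal O(k\lambda^2\Psi(K))$.*

## 5 Discussion and Conclusions

We separated the cost of learning the triggering graph from the cost of learning the curves. For rising bandits, the worst-case price over classes of $e^K$ graphs is $\widetilde\Theta(\Psi(K))$. In both monotone families, the price is sublinear when the curves are steepest at the start, because every edge that will matter later can then be detected early. Without this property, it can be linear.

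**Future Work.** We have no matching lower bound for Theorem 6(ii). We also leave open the exact logarithmic factors, and whether Theorem 2 holds with $\max\{k,\log|\mathcal G|\}$ in place of $kd$.

## Appendix A. Related Works

**Rested, Restless, and Graph-Triggered Bandits.** Rising bandits were studied by Heidari et al. (2016) and Metelli et al. (2022), and GTBs were introduced by Genalti et al. (2024, 2026). Rewarding a policy for following a clique, as our hard instances do, is the idea behind their NP-hardness proof. The closest quantitative result is that of Amichay and Mansour (2025). The balance that produces the exponent $4/5$, between detecting a small slope and delaying a steep arm, is theirs. Their model has affine curves and no interaction between arms.

**Unknown Graphs in Bandits.** Cohen et al. (2016) study unknown feedback graphs. Wang et al. (2026) and Gleich et al. (2026) study unknown interference networks, and the latter also use a single hidden edge for a lower bound. In those models an edge acts within a round, whereas here its effect accumulates and is irreversible.

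**Technical Tools.** The union bound over consistent candidates is an Occam argument (Blumer et al., 1987), and Lemma 7 is analogous to distance bounds for repeat-accumulate codes. The decoding rule of Algorithm 2 is the standard COMP rule of group testing (Aldridge et al., 2019). The encoding of disjointness by $4$-cliques follows Drucker et al. (2014). Lemma 9 is the argument of Bar-Yossef et al. (2004), which we reproduce because our transcripts are real-valued. Lemma 10 follows the covering approach to mutual information of Yang and Barron (1999).

## Appendix B. Proofs on Rising Bandits

### B.1 Preliminaries

The choice of parameters gives
$$Km\le K+(\sigma^2k^2KT^4)^{1/5},\qquad kh\le16Km,\qquad \eta T^2/h\le1+\sqrt\lambda\,Km,\tag{1}$$
where the last inequality uses $\sigma kT^2\le K^2m^{5/2}$. Both algorithms explore for $\tau\le C\lambda^2Km$ rounds, with $C$ universal. If $C\lambda^2Km\ge T$, the upper bounds follow from the trivial bound $T$. We may therefore assume $\tau<T$ and $h\le T$.

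Let $\mathcal E$ be the event that the average noise over every $m$ consecutive exploration rounds has absolute value at most $\eta$. The subgaussian martingale bound gives $\mathbb P(\mathcal E^c)\le2Te^{-3\lambda}\le1/T$. On $\mathcal E$, every reading is within $\eta$ of the corresponding $M_i(L)$.

Each $M_i$ is non-decreasing and concave, and $M_i(L+T)=\mu_i(T)$. Thus, for integers $L\ge0$ and $1\le z\le T$,
$$M_i(L+z)-M_i(L)\ge\frac zT\big(\mu_i(T)-M_i(L)\big).\tag{2}$$

### B.2 Upper Bounding the Regret of `Scan-and-Check`

A scan has $Bq$ reading *slots*. For $w\in\{-1,0,1\}^k$, call a slot or reading *$w$-far* if the pull counts $\mathbf N$ at its start satisfy $|\langle w,\mathbf N\rangle|\ge h/2$.

**Lemma 7 (Separation of All Rows).** *Given any history before a scan, with probability at least $1-T^{-2}$, every nonzero $w\in\{-1,0,1\}^k$ has at least $Bq/32$ $w$-far slots.*

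*Proof.* Condition on the arms to be read in the scan. Fix $w$ with support size $s$, and let $l=\lceil k/s\rceil\le2k/s$. Form $W=\lfloor B/(2l)\rfloor\ge Bs/(8k)$ consecutive windows of $2l$ steps. They cover at least half of the scan.

Fix a slot in the second half of a window, and condition on the earlier windows. With probability at least $1-(1-s/k)^l\ge1/2$, one of the first $l$ draws of the window lies in the support of $w$. Flipping the coin of the first such draw changes $\langle w,\mathbf N\rangle$ by exactly $h$, so at least one of its two outcomes makes the slot $w$-far. The slot is therefore $w$-far with probability at least $1/4$.

The fraction of $w$-far slots in a window thus has conditional mean at least $1/8$. By the Azuma–Hoeffding inequality, the average of these fractions is at least $1/16$, except with probability
$$e^{-W/128}\le e^{-4\lambda s}\le T^{-5s}.$$
At most $(2T)^s$ vectors have support size $s$, and $\sum_{s\ge1}(2T^{-4})^s\le T^{-2}$. ∎

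**Proof of Theorem 1.** Fix a stage and condition on the history before it. A reading of arm $i$ at counts $\mathbf N$ *exposes* $\mathbf H$ if
$$\big|M_i(\langle\mathbf H_i,\mathbf N\rangle)-M_i(\langle\mathbf G_i,\mathbf N\rangle)\big|>2\eta.$$
On $\mathcal E$, the true graph agrees with all readings, and no candidate agrees with a reading that exposes it.

*Step 1: far readings expose.* Assume $\mathcal E$, and let $i\in A$ be unsaturated at the end of the stage. Every level $L$ of $i$ up to the start of its last reading satisfies $\mu_i(T)-M_i(L)>\varepsilon-\eta\ge5\eta T/h$. By (2), $M_i(L+h/2)-M_i(L)>2\eta$. By concavity, $M_i(L)-M_i(L-h/2)>2\eta$ as well when $L\ge h/2$. Hence a reading of $i$ at any such time exposes $\mathbf H$ if it is $(\mathbf H_i-\mathbf G_i)$-far.

*Step 2: the guess has few wrong rows.* For a slot $a$, let $p_a(\mathbf H)$ be the fraction of arms of $A$ whose reading in that slot would expose $\mathbf H$. This is the conditional probability of exposure given the previous actions. Since $(1-p)e^p\le1$,
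$$\mathbb E\Big[\prod_a\mathbb 1\{a\text{ does not expose }\mathbf H\}\,e^{p_a(\mathbf H)}\Big]\le1.$$
Apply Markov's inequality and a union bound over $\mathcal G$. Except with probability $T^{-2}$, every unexposed $\mathbf H$ satisfies $\sum_ap_a(\mathbf H)<K+2\lambda$. On $\mathcal E$, this includes $\widehat{\mathbf G}$.

Let $\phi$ be the fraction of arms of $A$ that end the stage unsaturated and have $\widehat{\mathbf G}_i\ne\mathbf G_i$. On the event of Lemma 7, Step 1 gives
$$\sum_ap_a(\widehat{\mathbf G})\ge\phi Bq/32\ge128\phi K\lambda.$$
Therefore $\phi<1/2$.

*Step 3: the check finds the wrong rows.* Condition on $\widehat{\mathbf G}$, and let $w=\widehat{\mathbf G}_i-\mathbf G_i\ne0$. In each repetition of the check, the reading of $i$ is $w$-far with conditional probability at least $1/2$, by flipping the coin of one arm in the support of $w$. Except with probability $k2^{-3\lambda}\le T^{-2}$, every wrong row of $A$ has such a reading. By Step 1, an unsaturated arm is then recorded if and only if its guessed row is correct.

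*Step 4: regret.* With probability at least $1-1/T-3\lambda/T^2\ge1-2/T$, all these events hold in all stages. Each stage then removes more than half of $A$, so every arm ends up saturated or correctly recorded.

In that case $\overline{\mathbf G}\ge\mathbf G$ entrywise, so the planned sequence has model value at least $J^*$. When it is played, a recorded arm has at least its planned level. A saturated arm has mean at least $\mu_i(T)-\varepsilon-\eta\ge\mu_i(T)-2\varepsilon$. The regret is at most $\tau+2\varepsilon T+2$, and (1) concludes the proof. ∎

### B.3 Removing the Knowledge of the Graph

**Proof of Theorem 2.** If $i'\notin\mathcal N(i)$, a coloring gives $i'$ a color absent from $\mathcal N(i)$ with probability at least $1/2$. Except with probability $k^22^{-3\lambda}\le1/T$, every such pair therefore has a test that contains $i'$ and misses $\mathcal N(i)$. Assume this event and $\mathcal E$. Both are determined by time $\tau$, the end of Algorithm 2.

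Fix arm $i$. Its $j$-th calibration estimates $g_j=M_i(L_j+h)-M_i(L_j)$ within $2\eta$, where $L_j$ is the starting level. By concavity, $g_j$ is non-increasing in $j$. Moreover, the slope of $M_i$ between any two readings of sweep $j$ lies in $[g_j/h,\ g_{j-1}/h]$.

*Recorded arms.* Suppose $\widehat g_{2\lambda}>16\eta$. An index with $\widehat g_j\ge\widehat g_{j-1}/2$ exists, since otherwise $\widehat g_0>16\eta T^2>1+2\eta$. For this index, $\widehat g_j\ge\widehat g_{2\lambda}-4\eta>12\eta$.

Between the starts of the two readings around a test $S$, the level of $i$ grows by exactly $m\deg(i)+h|S\cap\mathcal N(i)|$. Also, $m\deg(i)\le h/8$. There are two cases.

- If $S$ meets $\mathcal N(i)$, the response is at least $g_j-2\eta\ge\widehat g_j-4\eta>\widehat g_j/2$.
- Otherwise, it is at most $g_{j-1}/8+2\eta\le\widehat g_j/4+9\eta/4<\widehat g_j/2$.

The recorded row is therefore $\mathbf G_i$.

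*Saturated arms.* Let $y$ be the first reading of $i$ in the last calibration, and set $\underline\mu_i=\max\{0,y-\eta\}$. Every later pull of $i$ has mean at least $\underline\mu_i$. Since $g_{2\lambda}\le18\eta$, inequality (2) gives $\mu_i(T)-\underline\mu_i\le20\eta T/h$.

*Simulation.* Among the matrices of $\mathcal G$ having the recorded rows, choose $\mathbf H$ minimizing $\rho$. Then $\rho(\mathbf H)\le\rho(\mathbf G)$. Run $\pi_{\mathbf H,T-\tau}$, passing it the true reward for recorded arms and the constant $\underline\mu_i$ for saturated arms.

This policy faces exactly the instance with graph $\mathbf H$ and curves $\mu_i(\widetilde N_{i,\tau}+\cdot)$ or $\underline\mu_i$, respectively. Indeed, the recorded rows are correct, and the row of a constant arm has no effect. These curves, with horizon $T-\tau$, belong to $\mathcal F$.

In this instance, the first $T-\tau$ actions of the original optimal sequence earn at least $J^*-\tau-20\eta T^2/h$. The true means dominate the simulated ones. The regret is thus at most $\rho(\mathbf G)+\tau+20\eta T^2/h+2$, and (1) applies. ∎

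### B.4 Regret Lower Bounds for Rising GTBs

**Construction.** Fix $r\in\{2,4\}$ and an integer $1\le n\le T/32$. Let $s=n/T$ and $c_0=2^{-12}$. For $c\in[r]$, define
$$z_c=\frac{2c-1}{2r},\qquad f_c(z)=z_cz-\frac{z_c^2}2=\frac{z^2-(z-z_c)^2}2.$$
On $[0,1]$, we have $|f_c|\le1/2$. Let $F^*=\sum_{t\le T}\max_cf_c(t/T)$ and $v=F^*/T-c_0$, so that $|v|\le1$.

Arm $k$ is isolated. The other arms are called *inner*, and each has a type $c\in[r]$. The curves are
$$\mu_i(\ell)=\frac12+sf_c(\ell/T)\quad\text{for type }c,\qquad\qquad\mu_k(\ell)=\frac12+sv+\frac{2\ell-T-1}{4T}.$$
They are affine, increasing, and $[0,1]$-valued on $[T]$. Inner curves have slope at most $n/T^2$. The noise is Gaussian with variance $\sigma^2$.

A graph is *positive* if it has a clique containing one arm of each type, and *negative* otherwise. Let $E$ be the event that the learner makes at least $n$ inner pulls.

**Lemma 8 (Low Regret Forces an Early Decision).** *If a policy has regret at most $c_0n/4$ on $\mathbf G$, then $\mathbb P_{\mathbf G}(E)\le1/4$ when $\mathbf G$ is negative, and $\mathbb P_{\mathbf G}(E)\ge3/4$ when it is positive.*

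*Proof.* For a sequence of actions, let $F$ be the sum of $f_{c_t}(\widetilde N_{I_t,t}/T)$ over its inner pulls, where $c_t$ is the type of $I_t$.

*Sequences of $T$ inner pulls.* On a positive graph, playing greedily within the clique gives $F=F^*$. We claim that, on a negative graph,
$$F\le F^*-2c_0T.\tag{3}$$
The sets $\mathcal T_c=\{t\in[T]:|t/T-z_c|\le1/(4r)\}$ are disjoint and have at least $T/(4r)$ elements each. For $t\in\mathcal T_c$ and $c'\ne c$, we have $f_c(t/T)-f_{c'}(t/T)\ge1/(4r^2)$.

Let $W$ count the rounds $t\in\mathcal T_c$ with $c_t\ne c$, over all $c$. Let $V=\sum_t(t-\widetilde N_{I_t,t})$, which counts the pairs of rounds with non-adjacent arms. Every $f_c$ has slope at least $1/(2r)$, so
$$F^*-F\ge\frac W{4r^2}+\frac V{2rT}.$$
Draw one uniform round from each $\mathcal T_c$, independently. As the graph is negative, some drawn round has the wrong type or some drawn pair has non-adjacent arms. By a union bound,
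$$1\le\frac{4rW}T+\frac{16r^2V}{T^2}\le\frac{32r^3}T(F^*-F).$$
Since $r\le4$, this proves (3).

*General sequences.* Always playing arm $k$ earns $J_0=T/2+svT$. A sequence with $u$ inner pulls satisfies
$$J-J_0=s(F-vu)-\frac{u(T-u)}{4T}.$$
If $u\le T/2$, then on any graph $J-J_0\le\frac32su-u/8\le-u/16$.

If $u>T/2$ and the graph is negative, delete the pulls of arm $k$ and append $T-u$ inner pulls. By (3), $F-(T-u)/2\le vT-c_0T$. Hence
$$J-J_0\le-c_0n+\Big(\frac32s-\frac18\Big)(T-u)\le-c_0n.$$

On a negative graph, every sequence in $E$ therefore loses at least $c_0n$. On a positive graph, $J^*\ge J_0+c_0n$, so every sequence outside $E$ loses at least $c_0n$. Markov's inequality applied to $J^*-J\ge0$ concludes the proof. ∎

Call $n$ *attainable* if, for the curves with parameter $n$, some policy has regret at most $c_0n/4$ on the whole class. Our classes contain both positive and negative graphs. The value $n=1$ is then not attainable, because $\mathbb P_{\mathbf G}(E)$ does not depend on $\mathbf G$ when $n=1$.

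It suffices to show that every attainable $n$ is at least some $n^*$. Taking the largest $n\le T/32$ with $n=1$ or $n<n^*$ then gives
$$\mathcal P(\mathcal G)=\Omega(\min\{n^*,T\}).\tag{4}$$
Below, we fix an attainable $n$ and a corresponding policy. Let $\Pi$ be the history stopped at the $n$-th inner pull, or at $T$ if there is none. It determines $E$.

**Proof of Theorem 3.** Let $r=2$. Form $\lfloor(k-1)/2\rfloor\ge k/4$ disjoint pairs of inner arms, each containing both types. A leftover arm gets type $1$.

Under the negative graph $\mathbf I_k$, some pair is pulled at most $4n/k$ times in $\Pi$ in expectation. Joining this pair gives a positive graph. Let $n_0=\lfloor32n/k\rfloor$, and let $E'$ be the event that $E$ occurs or the pair is pulled more than $n_0$ times in $\Pi$. By Lemma 8 and Markov's inequality, $E'$ has probability at most $3/8$ under $\mathbf I_k$ and at least $3/4$ under the positive graph.

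The event $E'$ is determined by a stopped history containing at most $n_0$ rewards from the pair. Only these rewards have different conditional laws under the two graphs, and their means differ by at most $n_0n/T^2$. Thus $n_0\ge1$, that is, $n\ge k/32$. If $\sigma>0$, Pinsker's inequality also gives
$$2\Big(\frac38\Big)^2\le\frac{n_0^3n^2}{2\sigma^2T^4}\le\frac{32^3n^5}{2\sigma^2k^3T^4}.$$
So $n=\Omega\big(k+(\sigma^2k^3T^4)^{1/5}\big)$, and (4) applies. ∎

For general matrices, we bound from both sides the information that $\Pi$ carries about the graph.

**Lemma 9 (Information Needed for Disjointness; Bar-Yossef et al., 2004).** *For $x,y\in\{0,1\}^N$, suppose the laws $P_{x,y}$ of $\Pi$ have densities of the form $\varphi_x\psi_y$ with respect to a common measure, with $\varphi_x,\psi_y\ge0$. Suppose $P_{x,y}(E)\ge3/4$ if $x_e=y_e=1$ for some $e$, and $P_{x,y}(E)\le1/4$ otherwise. Then some distribution of $(x,y)$ has $I(x,y;\Pi)\ge N/64$.*

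*Proof.* Independently for each coordinate $e$, let a fair coin $D_e$ select one of $x_e,y_e$ to be a uniform bit, and set the other to zero. Since $\Pi$ depends on $D$ only through $(x,y)$, and the coordinates are independent given $D$,
$$I(x,y;\Pi)\ge I(x,y;\Pi\mid D)\ge\sum_eI(x_e,y_e;\Pi\mid D).$$

Fix $e$ and the other coins. Let $P_{ab}$ be the law of $\Pi$ when $(x_e,y_e)$ is set to $(a,b)$ and the other coordinates are random. Those coordinates of $x$ and $y$ are conditionally independent, so the densities still factor, and $p_{00}p_{11}=p_{01}p_{10}$.

Write $\mathrm{He}^2(P,Q)=1-\int\sqrt{pq}$. Since total variation is at most $\sqrt2\,\mathrm{He}$,
$$\mathrm{He}^2(P_{01},P_{10})=\mathrm{He}^2(P_{00},P_{11})\ge1/8.$$
Suppose a uniform bit selects between laws $P$ and $Q$. Its mutual information with the sample is their average KL divergence to $(P+Q)/2$. This is at least $\mathrm{He}^2(P,Q)/2$, by $\mathrm{KL}\ge2\,\mathrm{He}^2$ and the triangle inequality. Coordinate $e$ therefore contributes at least
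$$\tfrac14\big(\mathrm{He}^2(P_{00},P_{10})+\mathrm{He}^2(P_{00},P_{01})\big)\ge\tfrac18\mathrm{He}^2(P_{10},P_{01})\ge\tfrac1{64}.\qquad∎$$

**Lemma 10 (Information Available from $n$ Pulls).** *Let $\mathbf G$ be random, with arm $k$ isolated and degrees at most $d$. Then $I(\mathbf G;\Pi)\le2\lambda n$. If $\sigma>0$ and $\kappa:=n/(\sigma T^2)$, then also $I(\mathbf G;\Pi)\le2\lambda n(d\kappa)^{2/3}$.*

*Proof.* Fix an integer $b\ge1$. Annotate each inner pull, at level $\ell$, with the increase $Z$ of $\lfloor\ell/b\rfloor$ since the previous pull of the same arm (starting from zero). Each inner pull triggers at most $d$ arms, so the annotations sum to at most $dn/b$. If $b>n$, they all vanish. Set $\theta=d/b$ if $b\le n$, and $\theta=0$ otherwise.

Define a law $Q$ on annotated histories that does not depend on the graph. It uses the same policy, stopping rule, and reward law for arm $k$. At a pull of an inner arm $i$, it proceeds as follows.

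- It draws $Z=z$ with probability $\theta^z/(1+\theta)^{z+1}$, for $z\ge0$.
- It draws a Gaussian reward with variance $\sigma^2$ and mean $\mu_i(b\Sigma)$. Here $\Sigma$ is the sum of the annotations of $i$ so far, including the current one, and $\mu_i$ is evaluated by its affine formula.

Under any true graph, $0\le\ell-b\Sigma\le b-1$. The chain rule therefore bounds the divergence of the true annotated law $P^+_{\mathbf G}$:
$$\mathrm{KL}(P_{\mathbf G}^+\,\|\,Q)\le n\log(1+\theta)+n\theta\log(1+1/\theta)+\tfrac12n\kappa^2(b-1)^2.$$
The first two terms vanish when $\theta=0$. The last is absent when $b=1$, even if $\sigma=0$. By data processing and the variational bound on mutual information, the right-hand side also bounds $I(\mathbf G;\Pi)$.

Taking $b=1$ gives $n(\log(1+d)+1)\le2\lambda n$. For the second claim, take $b=\lceil(d/\kappa^2)^{1/3}\rceil$. Both $\theta$ and $\kappa^2(b-1)^2$ are then at most $(d\kappa)^{2/3}$, and $1/\theta\le n$ whenever $\theta>0$. The bound is at most
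$$n(d\kappa)^{2/3}\Big(\frac32+\log(1+n)\Big)\le2\lambda n(d\kappa)^{2/3}.\qquad∎$$

**Proof of Theorem 4.** Let $r=4$ and $p=\lfloor\min\{d,k-1\}/4\rfloor\ge d/8$. Form $\lfloor(k-1)/(4p)\rfloor$ groups of $4p$ inner arms, with no edges between groups. Leftover arms are isolated and have type $1$.

A group consists of arms $\alpha_i,\alpha'_i,\beta_i,\beta'_i$ for $i\in[p]$, of types $1,2,3,4$, respectively. For all $i,j\in[p]$, it contains:

- the fixed edges $\alpha_i\alpha_i'$, $\beta_j\beta_j'$, $\alpha_i\beta_j'$, and $\alpha_i'\beta_j$;
- the edge $\alpha_i\beta_j$ if and only if $x_{ij}=1$;
- the edge $\alpha_i'\beta_j'$ if and only if $y_{ij}=1$.

Each group has its own bits. In total, $x,y\in\{0,1\}^N$ with $kd/80\le N\le kd/16$. The class has $4^N\le e^{kd}$ graphs, all with degrees at most $4p\le d$.

A clique with one arm of each type must have the form $\{\alpha_i,\alpha_i',\beta_j,\beta_j'\}$. Hence the graph is positive exactly when $x$ and $y$ have a common $1$.

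The density of $\Pi$ is a product of action probabilities, which do not depend on the graph, and reward densities. (For $\sigma=0$, use indicators with respect to counting measure.) The reward density of a pull depends on the graph only through the row of the pulled arm. Rows of unprimed arms depend only on $x$, and rows of primed arms only on $y$. The density therefore factors as $\varphi_x\psi_y$.

Lemmas 8 and 9 give a distribution with $I(\mathbf G;\Pi)\ge kd/5120$. By Lemma 10, $n=\Omega(kd/\lambda)$ and, if $\sigma>0$,
$$2\lambda\,n^{5/3}\Big(\frac d{\sigma T^2}\Big)^{2/3}\ge\frac{kd}{5120},\qquad\text{so}\qquad n=\Omega\Big(\frac{(\sigma^2k^3dT^4)^{1/5}}{\lambda^{3/5}}\Big).$$
Equation (4) concludes the proof. ∎

**Proof of Corollary 5.** For a known graph, set $K=k$ and run one calibration. The levels are known, so on $\mathcal E$ the two readings of an arm determine its affine curve on $[T]$ within $\eta+2\eta T/h\le3\eta T/h$. Plan from zero counts with the estimated curves, and play the first $T-\tau$ actions. The earlier triggers can only increase the true rewards. The regret is at most $\tau+6\eta T^2/h+1=\widetilde{\mathcal O}(\Psi(k))$.

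For an unknown graph, the upper bound follows from Theorem 2. The lower bound follows from the affine instances of Theorem 4, or from those of Theorem 3 when $d\le4$. ∎

## Appendix C. Proofs on Rotting Bandits

**Proof of Theorem 6.** *(i)* Give all three arms the curve $\mathbb 1\{\ell\le T/2\}$. Pulling each endpoint of the path $T/2$ times earns $T$.

All rewards in the first half equal $1$, so the law of the first $T/2$ actions does not depend on the graph. Choose as the center an arm whose number $z$ of first-half pulls has $\mathbb E[z]\ge T/6$. The center pays nothing in the second half, and each endpoint pays at most $T/2-z$ times in total. Hence $J\le T-z$.

*(ii)* The curves $1-\mu_i$ satisfy Assumption 1. Run the exploration stages of Algorithm 1 on one minus the observed rewards. With probability at least $1-2/T$, every arm either has a correctly recorded row, and hence a known level, or has all future means in $[\mu_i(T),\mu_i(T)+2\varepsilon]$. The learner can then select a continuation within $2\varepsilon T$ of the best one.

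One available continuation is the first $T-\tau$ actions of the original optimal sequence, with each level shifted by at most $\tau$. An arm is pulled at most once at each level, so the shift costs arm $i$ at most
$$\sum_{\ell\ge1}\big(\mu_i(\ell)-\mu_i(\ell+\tau)\big)\le\tau.$$
The regret is at most $(k+1)\tau+2\varepsilon T+2$, and (1) concludes the proof. ∎

## References

- M. Aldridge, O. Johnson, and J. Scarlett. Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 2019.
- O. Amichay and Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
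- A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. *PODC*, 2014.
- G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Graph-triggered rising bandits. *ICML*, 2024.
- G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: Rising and rotting. *JMLR*, 27, 2026. arXiv:2409.05980.
- A. Gleich, E. Laber, and A. Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
- H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. *ICML*, 2022.
- X. Wang, H. Bastani, O. Bastani, and Z. Ren. Learning to target with network interference. arXiv:2605.27794, 2026.
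- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
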